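\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hg}{\hat g}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kconf}{k_{\mathrm{conf}}}
\newcommand{\kcls}{k_{\mathrm{cls}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Sharp Thresholds for the Impact of Loss Approximations\\ of Every Order in Deep Learning Interpretation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singla, Wallace, Feng and Feizi (2019) showed that first-order and second-order saliency maps of a ReLU network are almost parallel when the prediction is confident and there are many classes. We extend this result to Taylor approximations of every order and determine where it stops being true. First, we compute the exact worst-case angle at order two for every vector of class probabilities. High confidence turns out to be unnecessary, while some condition on the logit gradients is necessary. Second, we bound the angle at every order $k$, uniformly in the size of the perturbation. With many competing classes, the confidence needed for all orders up to $k$ to agree with the gradient has an exact threshold, equal to $0$, $1/2$, $0.788\ldots$ and $0.908\ldots$ for $k=2,3,4,5$. When the confidence $p_1$ tends to one and the number $c$ of classes grows, we identify the critical order at which agreement breaks down. For orthonormal logit gradients and equally likely competitors it is asymptotic to $\min\{\log_2\frac1{1-p_1},\,2\log_2c\}$. Finally, we treat sparse interpretations and obtain the exact worst-case angle under an $L_1$ penalty.
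\end{abstract}

\section{Introduction}

A saliency map explains a prediction by scoring the input features that influence it. The most common maps are built from the input gradient \citep{simonyan,sundararajan,smilkov}, and so they describe a linear surrogate of the model. Higher-order surrogates are locally more accurate and more costly to use. It is therefore useful to know when they lead to a different map.

\citet{singla} studied this question for the second-order surrogate of the cross-entropy loss of a ReLU network. Their main result (their Theorem~5) considers $c$ classes with probabilities $(1-(c-1)\epsilon,\epsilon,\dots,\epsilon)$. It says that the first-order and second-order interpretations become parallel as $c\to\infty$ and $c\epsilon\to0$. The result has three restrictions:
\begin{itemize}
\item \textbf{A single asymptotic regime:} The competing classes are equally likely, and no error bound is given. The cases of low confidence and of few classes are posed there as open problems.
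\item \textbf{Second order only:} The logits are locally linear, but the loss has nontrivial derivatives of all orders. Terms beyond the Hessian are not covered.
\item \textbf{No sparsity:} The $L_1$ penalty that selects groups of features is set to zero.
\end{itemize}
Later work has described the Hessian more precisely \citep{korbit,zhang} and has bounded the radius of convergence of the Taylor series \citep{sao}. To our knowledge, it has not determined the angle between the interpretations at any order.

We remove all three restrictions. Our main result is the following.

\begin{theorem}[informal version]
Suppose that the logit gradients are well conditioned and that the probability outside the predicted class is spread over many classes. The interpretations of all orders up to $k$ are close to the gradient if the confidence is above an explicit threshold $1-s_k$, where $s_k$ is of order $2^{-k}$, and they are not if it is below. When the confidence $p_1$ tends to one, agreement persists up to an explicit critical order of size $\min\{\log_2\frac{1}{1-p_1},\Theta(\log c)\}$, and it fails there.
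\end{theorem}

The formal versions are Theorems~\ref{thm:main}, \ref{thm:conf} and \ref{thm:order}. The key idea is that the Taylor coefficients of the loss in a given direction are cumulants. We compare them, together with their gradients, to the cumulants of a Bernoulli variable that records only whether the predicted class is drawn. While the Bernoulli cumulants are positive, every term of the expansion is maximized near the gradient. Agreement ends when one of them changes sign, or when a single competing class dominates a high moment.

At order two we obtain the exact worst-case angle for every probability vector (Theorem~\ref{thm:two}). This answers the questions of \citet{singla} on low confidence and few classes in the worst-case sense. We then turn to sparse interpretations (Theorems~\ref{thm:lone} and \ref{thm:group}). Under an $L_1$ penalty, the second-order map is close to a first-order map with a \emph{smaller} penalty, and the worst-case angle again has a closed form. Proofs are in Appendix~\ref{app}.

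\section{Problem Setup and Notation}

Consider a classifier with inputs in $\RR^d$, $d\ge2$, and $c\ge2$ classes. Fix an input $x$ near which the logits are affine. For a ReLU network this holds at almost every input. Let $W=[w_1,\dots,w_c]$ contain the logit gradients at $x$, and let $p$ be the vector of softmax probabilities. We explain class $1$, normally the predicted class, so the loss is $\ell=-\log p_1$. Its gradient and Hessian at $x$ are $g$ and $H$, and $L$ is the largest eigenvalue of $H$. We assume $g\neq0$ and write $\hg=g/\|g\|$. Unmarked norms are Euclidean or spectral, and angles lie in $[0,\pi]$.

\begin{definition}[The CAFO and CASO Interpretations; \citealp{singla}]
For $\lambda_1\ge0$ and $\lambda_2>L/2$, the context-aware second-order (CASO) interpretation is the maximizer of the strongly concave function
\begin{equation}\label{eq:caso}
g^T\Delta+\tfrac12\Delta^TH\Delta-\lambda_1\|\Delta\|_1-\lambda_2\|\Delta\|^2 .
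\end{equation}
The first-order (CAFO) interpretation omits the Hessian term. It is a positive multiple of $\soft_{\lambda_1}(g)$, where $\soft_\lambda(g)_i=\operatorname{sign}(g_i)(|g_i|-\lambda)_+$.
\end{definition}

A quadratic penalty cannot control a polynomial of higher degree, so for general orders we fix the norm of the perturbation.

\begin{definition}[The Order-$k$ Interpretation]
Let $T_k(\Delta)$ be the Taylor polynomial of degree $k$ of $\ell(x+\Delta)-\ell(x)$. An order-$k$ interpretation of radius $\rho>0$ is a maximizer of $T_k$ on the sphere $\|\Delta\|=\rho$. We write $\theta_k$ for the supremum of $\angle(\Delta,g)$ over all order-$k$ interpretations of all radii.
\end{definition}

Any nonzero maximizer of $T_k$ on a centered ball, or of $T_k-\lambda_2\|\Delta\|^2$, is an order-$k$ interpretation for its own radius. In particular, $\theta_2$ bounds the angle between CASO and CAFO when $\lambda_1=0$. If $d\ge c$, then $T_k$ is constant along some direction, and maximizers on the sphere are also maximizers on the ball.

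We describe the competing classes $j\ge2$ by
\[
s=1-p_1,\qquad q_j=p_j/s,\qquad q_*=\max_jq_j,\qquad \chi=\|\diag(q)-qq^T\|.
\]
The symbol $\EE$ denotes expectation over a class $j$ drawn from $q$, and we omit the index inside it. Since $g=s\,\EE(w-w_1)$, the number $\gamma=\|\EE(w-w_1)\|$ is positive. Put
\[
v_j=(w_j-w_1)/\gamma,\qquad u_j=v_j-\hg,\qquad \Sigma=\EE\,uu^T,\qquad M=\max_j\|v_j\|.
\]
Then $\EE v=\hg$ and $\EE u=0$. Rescaling the input rescales $\rho,\lambda_1,\lambda_2$ and $L$ and changes no angle. We therefore take $\gamma=1$.

\begin{definition}[Spread]
The spread of the logit gradients is
\[
b=\max\Big\{\Big\|\sum_{j\ge2}a_jv_j\Big\|:\ \sum_{j\ge2} a_j=0,\ \|a\|\le1\Big\}.
\]
\end{definition}

The spread is at most the condition number of $W$, so $b\le1$ for orthonormal logit gradients. It can also be small when $W$ is singular.

\section{The Impact of the Hessian}

\subsection{Closed-form Expansion for ReLU Networks}

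The following proposition collects the formulas that we use. The decomposition of $H$ appears, for Gauss--Newton matrices in parameter space, in \citet{korbit}.

\begin{proposition}\label{prop}
For small $\Delta$,
\begin{equation}\label{eq:loss}
\ell(x+\Delta)-\ell(x)=\log\big(1+s(\EE e^{v^T\Delta}-1)\big).
\end{equation}
Consequently $g=s\hg$ and $H=s(p_1\hg\hg^T+\Sigma)$. Moreover,
\[
\|\Sigma\|\le b^2\chi,\qquad \|u_j\|\le\sqrt2\,b,\qquad q_*(1-q_*)\le\chi\le\min\{q_*,\,2q_*(1-q_*)\}.
\]
If $W$ has full column rank, then $b$ is at most its condition number.
\end{proposition}

\subsection{The Exact Worst-Case Angle}

\begin{theorem}\label{thm:two}
Let $\lambda_1=0$.
\begin{enumerate}
\item[(a)] If $t:=\|\Sigma\|/p_1\le1$, the angle between CASO and CAFO is at most $\frac12\arcsin t$ for every $\lambda_2>L/2$.
\item[(b)] Fix $c\ge3$, a positive probability vector $p$ and $b>0$, and put $\tau=b^2\chi/p_1$. The supremum of this angle over all networks with probabilities $p$ and spread $b$, and over all $\lambda_2>L/2$, equals
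\[
\tfrac12\arcsin\tau\quad\text{if }\tau\le1,\qquad\qquad \pi/2\quad\text{if }\tau>1.
\]
\end{enumerate}
\end{theorem}

Let $p_2$ be the largest competing probability. By Proposition~\ref{prop}, for fixed $b$ the worst-case angle tends to zero if and only if
\[
\frac{p_2\,(1-p_1-p_2)}{p_1(1-p_1)^2}\longrightarrow0 .
\]
Neither high confidence nor many classes is necessary. For equally likely competitors $\tau=b^2/(p_1(c-1))$, so $cp_1\to\infty$ is enough. For $c=2$ we have $\Sigma=0$ and the angle vanishes. The two conditions together are also not sufficient, since the displayed ratio stays away from zero when two competitors each hold a fixed share of $1-p_1$.

The theorem of \citet{singla} is stated without a condition on $W$. Its proof discards a small part of $\diag(p)-pp^T$ before multiplying by $W$, which can amplify that part. Part~(b) shows that some condition is needed. With equally likely competitors and $b^2\ge c$, the angle can approach $\pi/2$ at any confidence.

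\section{The Impact of Higher-Order Terms}\label{sec:high}

\subsection{A Bound at Every Order}

Let $\kappa_n(s)$ be the $n$th cumulant of a Bernoulli variable with mean $s$. These polynomials satisfy
\begin{equation}\label{eq:rec}
\kappa_1(s)=s,\qquad \kappa_{n+1}(s)=s(1-s)\kappa_n'(s).
\end{equation}
For $k\ge2$, let $s_k$ be the smallest positive zero of $\kappa_k$. Then $2^{1-k}<s_k\le2^{2-k}$ (Lemma~\ref{lem:bern}), and
\[
s_2=1,\qquad s_3=\tfrac12,\qquad s_4=\tfrac{3-\sqrt3}{6},\qquad s_5=\tfrac{3-\sqrt6}{6}.
\]
At order $k$, the role of $\|\Sigma\|$ is played by a weighted variance:
\[
\delta_k(\xi,h)=\EE\Big[(u^Th)^2\max\{1,|v^T\xi|\}^{k-2}\Big],\qquad
\delta_k=\max_{\|\xi\|,\|h\|\le1}\delta_k(\xi,h).
\]
We have $\delta_2=\|\Sigma\|$. Proposition~\ref{prop} gives
\begin{equation}\label{eq:delta}
\delta_k\le b^2\chi M^{k-2},\qquad 1\le M\le1+\sqrt2\,b .
\end{equation}

\begin{theorem}\label{thm:main}
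Let $k\ge2$ and $p_1>1-s_k$. If $\varepsilon:=\delta_k/(1-s/s_k)\le1/(36k^2)$, then
\[
\theta_k\le\arcsin\big(24(k-1)\varepsilon\big).
\]
\end{theorem}

The bound does not depend on the dimension or the radius, and it requires no concavity of $T_k$. In the regime of \citet{singla} with bounded spread, it gives $\theta_k=O(1/c)$ for every fixed $k$.

\subsection{The Exact Confidence Threshold}

The confidence assumed in Theorem~\ref{thm:main} cannot be lowered.

\begin{theorem}\label{thm:conf}
Fix $k\ge2$ and $p_1\in(0,1)$. Consider any sequence of networks and inputs with this confidence, with bounded spread, and with $\chi\to0$ (for example, with $q_*\to0$).
\begin{enumerate}
\item[(a)] If $p_1>1-s_k$, then $\max_{n\le k}\theta_n=O(\chi)$.
\item[(b)] If $p_1<1-s_k$, then $\liminf\theta_n\ge\pi/2$ for the order $n\in\{3,\dots,k\}$ with $s_n<s\le s_{n-1}$.
\end{enumerate}
\end{theorem}

For example, at confidence $0.7$ orders two and three agree with the gradient, and order four does not. The proof of (b) shows what happens at large radii. For even $n$ the interpretation becomes almost orthogonal to $g$. For odd $n$ it becomes almost opposite to $g$, a change that a map of absolute values would hide.

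\subsection{The Critical Order}

We now let the order grow. Define
\[
\kconf=\log_2\frac1{1-p_1},\qquad
\kcls=\min_{j:\,\|v_j\|>1}\frac{\log(1/q_j)}{\log\|v_j\|},\qquad
k_*=\min\{\kconf,\kcls\}.
\]

\begin{theorem}\label{thm:order}
Fix $b_0>0$ and $\alpha\in(0,1)$. Consider any sequence of networks and inputs with $c\to\infty$, $p_1\to1$ and
\[
b\le b_0,\qquad q_*\le c^{-\alpha},\qquad |v_j^T\hg|\le(1-\alpha)\|v_j\|\ \text{ for all }j\ge2 .
\]
Then $\kcls=\Theta(\log c)$, and for every fixed $\zeta\in(0,1)$,
\[
\max_{k\le(1-\zeta)k_*}\theta_k=O\big(c^{-\alpha\zeta}\log^3c\big),
\qquad\qquad
\liminf\ \max_{k\le(1+\zeta)k_*}\theta_k>0 .
\]
The second statement is witnessed by interpretations whose directions stay away from both $\hg$ and $-\hg$.
\end{theorem}

Both conclusions hold for every such sequence, so $k_*$ is the critical order of the network at hand. The last hypothesis says that no single competitor already points along the gradient. It holds eventually, for a suitable $\alpha$, when $W$ has bounded condition number and $q_*\to0$. Indeed, $v_j$ and $\hg$ are the images under $W$ of two vectors whose angle tends to $\pi/4$.

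For orthonormal logit gradients and equally likely competitors, $\|v_j\|\to\sqrt2$, and so
\[
k_*=(1+o(1))\min\Big\{\log_2\frac1{1-p_1},\ 2\log_2c\Big\}.
\]
This gives each hypothesis of \citet{singla} a quantitative role. Halving $1-p_1$ raises the first limit by one order, and doubling $c$ raises the second by two.

\section{The Impact of Group-Features}

With $\lambda_1>0$, CASO and CAFO need not be close even when $H$ has rank one. Appendix~\ref{app:lone} gives a two-class example in which they are almost orthogonal. The reason is that the rank-one part of $H$ amplifies the gradient and so lowers the effective threshold. Agreement is restored once we account for this.

\begin{theorem}\label{thm:lone}
Let $\Phi(t)=\arcsin\frac{t}{2-t}$ for $0\le t\le1$, and let $\Phi(t)=\pi/2$ for $t>1$.
\begin{enumerate}
\item[(a)] Let $\Delta\ne0$ be the CASO interpretation for any $\lambda_1\ge0$ and $\lambda_2>L/2$. Put $\lambda_1'=\lambda_1/(1+p_1g^T\Delta/s)$. Then $0\le\lambda_1'\le\lambda_1$, the vector $\soft_{\lambda_1'}(g)$ is nonzero, and
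\[
\angle\big(\Delta,\soft_{\lambda_1'}(g)\big)\le\Phi(\|\Sigma\|/p_1).
\]
\item[(b)] Fix $p$, $b$ and $\tau$ as in Theorem~\ref{thm:two}(b). Consider the smallest angle between a nonzero CASO interpretation and a nonzero CAFO interpretation with any penalty. Its supremum over all dimensions, all networks with probabilities $p$ and spread $b$, and all $\lambda_1\ge0$ and $\lambda_2>L/2$, equals $\Phi(\tau)$.
\end{enumerate}
\end{theorem}

The $L_1$ penalty is a relaxation of a cardinality constraint. We can treat that constraint directly, at every order. Let $\cD=-\cD$ be a compact set, scaled so that $\max_{\xi\in\cD}\hg^T\xi=1$, and put $\delta_k(\cD)=\max_{\xi,h\in\cD}\delta_k(\xi,h)$.

\begin{theorem}\label{thm:group}
Let $k\ge2$, $p_1>1-s_k$ and $\varepsilon:=\delta_k(\cD)/(1-s/s_k)\le1/(36k^2)$. For every $\rho>0$, every maximizer $\Delta$ of $T_k$ on $\rho\cD$ satisfies
\[
g^T\Delta\ge\big(1-18(k-1)\varepsilon\big)\max_{\Delta'\in\rho\cD}g^T\Delta' .
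\]
In particular, order the coordinates so that $|g_1|\ge\dots\ge|g_d|$, let $S=\{1,\dots,m\}$ with $m<d$, and take $\cD=\{\xi:\|\xi\|_0\le m,\ \|\xi\|\le1/\|\hg_S\|\}$. If $g_m^2-g_{m+1}^2>36(k-1)\varepsilon\|g_S\|^2$, then the support of $\Delta$ is exactly $S$.
\end{theorem}

Here $g_S$ is the restriction of $g$ to $S$. For this choice of $\cD$ we have $\delta_k(\cD)\le b^2\chi M^{k-2}/\|\hg_S\|^k$.

\section{Comparison with Existing Results}

\textbf{The input Hessian:} \citet{yao} showed that its rank is at most $c$. \citet{singla} derived its closed form and the asymptotic statement that we extend. \citet{zhang} write the same matrix as a variance of logit gradients and study its spectral norm as a measure of robustness.

\medskip\noindent
\textbf{True-versus-rest decompositions:} \citet{korbit} split the softmax curvature into a rank-one term and a covariance over competitors, and they note that the latter is small when one competitor dominates. They measure it in logit space by the trace $1-\|q\|^2$. The angle is governed instead by the spectral norm $\chi$, which is also small when there are many comparable competitors.

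\medskip\noindent
\textbf{Higher-order expansions:} \citet{sao} bounds the radius of convergence of the Taylor series of the loss using the complex zeros of the softmax denominator. Our results concern the maximizers of its partial sums, inside and outside that radius.

\medskip\noindent
\textbf{Classical tools:} Given Proposition~\ref{prop}, Theorem~\ref{thm:two}(a) is a resolvent version of the $\sin2\theta$ argument of \citet{davis}. The function $\Phi$ is the angle that appears in the Kantorovich inequality \citep{horn}. The polynomials $\kappa_n$ express the derivatives of the logistic function through Eulerian numbers \citep{minai}, and the interlacing of their zeros is classical. Lemma~\ref{lem:comp} uses Cauchy's method of majorants.

\section{Conclusion and Future Work}

The agreement between gradient and Hessian interpretations is the first case of an agreement that extends over logarithmically many orders. We found the confidence that each order requires, the order at which agreement ends, and the exact worst case at order two with and without an $L_1$ penalty.

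These results concern Taylor surrogates, which see only the linear region that contains the input. The lower bounds of Section~\ref{sec:high} use large radii, where a surrogate need not approximate the loss. In particular, the confidence thresholds are an effect of truncation, because the maximizers of the right side of \eqref{eq:loss} on a sphere do not depend on $s$. It remains open to find the smallest radius at which agreement fails, to treat the boundary case $p_1=1-s_k$, and to handle smooth activations. We have not measured $b$ or $\delta_k$ on trained networks.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop}}

Near $x$, the loss increases by $\log\sum_{j=1}^cp_je^{(w_j-w_1)^T\Delta}$. This is \eqref{eq:loss}. Differentiating gives $g=s\,\EE v$ and $H=s\,\EE vv^T-s^2\hg\hg^T=s(p_1\hg\hg^T+\Sigma)$.

Let $V=[v_2,\dots,v_c]$, let $C=\diag(q)-qq^T$, and let $P$ be the orthogonal projection onto the vectors with sum zero. Then $b=\|VP\|$, $C=PCP$ and $\Sigma=VCV^T$. Hence $\|\Sigma\|\le b^2\chi$. Next, $u_j=V(e_j-q)$, where $e_j-q$ has sum zero and norm at most $\sqrt2$.

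Since $0\preceq C\preceq\diag(q)$, we have $\chi\le q_*$. Row $j$ of $C$ has diagonal entry $q_j(1-q_j)$ and absolute sum $2q_j(1-q_j)$. Both are largest at $q_j=q_*$, because every other entry of $q$ is at most $\min\{q_*,1-q_*\}$. This gives the other two bounds on $\chi$.

Finally, before rescaling, $\gamma=\|W(-1,q^T)^T\|\ge\sigma_{\min}(W)$ and $b\le\sigma_{\max}(W)/\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Dividing \eqref{eq:caso} by $sp_1$ gives
\begin{equation}\label{eq:norm}
\hg^T\Delta/p_1+\tfrac12\Delta^T(\hg\hg^T+E)\Delta-\lambda\|\Delta\|_1-\tfrac\mu2\|\Delta\|^2,
\end{equation}
where $E=\Sigma/p_1$, $\lambda=\lambda_1/(sp_1)$ and $\mu=2\lambda_2/(sp_1)$. We have $\|E\|=t$ and $\|E-\frac t2I\|\le\frac t2$. The condition $\lambda_2>L/2$ becomes $\mu>\|\hg\hg^T+E\|$, and it implies $\mu>\max\{1,t\}$.

\paragraph{Part (a).} Let $\xi$ be the unit direction of CASO, and let $\theta=\angle(\xi,\hg)$. Then
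\[
(\mu I-\hg\hg^T-E)\xi=\beta\hg\qquad\text{for some }\beta>0 .
\]
The matrix is positive definite, so $\theta<\pi/2$ for every value of $t$. If $\theta>0$, write $\hg=\xi\cos\theta+\xi'\sin\theta$ with a unit vector $\xi'\perp\xi$. Taking the inner product with $\xi'$ gives
\[
\sin\theta\cos\theta+\beta\sin\theta=-\xi'^T(E-\tfrac t2I)\xi\le\tfrac t2 .
\]
Thus $\theta=0$ or $\sin2\theta<t$. For $t\le1$ this excludes $\theta=\pi/4$. The angle is continuous in $\mu$ and tends to zero as $\mu\to\infty$, so it stays below $\pi/4$. Hence $\theta\le\frac12\arcsin t$.

\paragraph{Part (b).} The upper bounds follow from the above and $t\le\tau$. For the lower bounds, let $a$ be a unit eigenvector of $C$ with eigenvalue $\chi$. Since $c\ge3$, we have $\chi>0$, and so $a$ has sum zero. Given any unit vectors $\hg$ and $h$, set
\begin{equation}\label{eq:real}
w_1=0,\qquad w_j=\hg+b(a_j-\EE a)h\quad(j\ge2).
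\end{equation}
The affine logits $w_j^Tx+\log p_j$ can be realized by a ReLU network. At $x=0$ they have probabilities $p$, gradient direction $\hg$, spread $b$, and $E=\tau hh^T$.

Let $h$ make an angle $\varphi\in(0,\pi/2)$ with $\hg$. The top eigenvalue of $\hg\hg^T+\tau hh^T$ is simple, and it has an eigenvector at angle $\frac12\arg(1+\tau e^{2i\varphi})<\pi/2$ from $\hg$. As $\mu$ decreases to this eigenvalue, the direction of CASO tends to that eigenvector. The supremum of $\arg(1+\tau e^{2i\varphi})$ over $\varphi$ is $\arcsin\tau$ if $\tau\le1$, and it is $\pi$ if $\tau>1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define homogeneous polynomials $K_n$ of degree $n$ by
\begin{equation}\label{eq:K}
\log\big(1+s(\EE e^{zv^T\xi}-1)\big)=\sum_{n\ge1}K_n(\xi)\frac{z^n}{n!}.
\end{equation}
By \eqref{eq:loss}, $T_k(\rho\xi)=\sum_{n\le k}K_n(\xi)\rho^n/n!$. Similarly, $\log(1+s(e^z-1))=\sum_n\kappa_n(s)z^n/n!$. The derivative $f$ of the last function satisfies $f'=f(1-f)$ and $f(0)=s$, which gives \eqref{eq:rec}.

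\begin{lemma}\label{lem:bern}
For $k\ge2$, we have $s_{k+1}\le s_k/2$ and $2^{1-k}<s_k\le2^{2-k}$. If $0<s<s_k$, then
\[
\kappa_n(s)\ge\frac s4\Big(1-\frac s{s_k}\Big)\qquad(1\le n\le k).
\]
If $k\ge3$, $s_k<s\le s_{k-1}$ and $s<1$, then $\kappa_k(s)<0$.
\end{lemma}

\begin{proof}
By induction, $\kappa_n$ has degree $n$ and equals $s-(2^{n-1}-1)s^2+O(s^3)$. For $n\ge2$, Rolle's theorem and \eqref{eq:rec} show that it has simple zeros $0=s_{n,0}<s_{n,1}<\dots<s_{n,n-1}=1$, with
\[
s_{n,i-1}<s_{n+1,i}<s_{n,i}\qquad(1\le i\le n-1).
\]
Here $s_{n,1}=s_n$. For $k\ge3$, the polynomial $\kappa_k$ is negative on $(s_k,s_{k,2})$. Since $s_{3,2}=1$ and $s_{k,2}>s_{k-1}$ for $k\ge4$, the last claim follows.

We have $\kappa_n(s)=s\prod_{i\ge1}(1-s/s_{n,i})$. Comparing coefficients of $s^2$ gives $1/s_n\le2^{n-1}-1$. The equation $\kappa_n'(s_{n+1})=0$ gives
\[
\frac1{s_{n+1}}=\sum_{i\ge1}\frac1{s_{n,i}-s_{n+1}}\ge\frac1{s_n-s_{n+1}} .
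\]
So $s_{n+1}\le s_n/2$, and $s_n\le2^{2-n}$ because $s_2=1$. Interlacing also gives $s_{n,i}\ge s_{n-i+1}$ for $1\le i\le n-1$. Hence, for $s<s_k$ and $n\le k$,
\[
\frac{\kappa_n(s)}s\ge\prod_{i=2}^k\Big(1-\frac s{s_i}\Big)\ge\Big(1-\frac s{s_k}\Big)\prod_{r\ge1}(1-2^{-r})\ge\frac14\Big(1-\frac s{s_k}\Big).\qedhere
\]
\end{proof}

The next lemma is the main estimate. Its constant does not grow with the order. For $A>0$, put
\[
B(A)=\sum_{r\ge0}\big(A(r+1)2^{-r}\big)^r<\infty .
\]
We will use that $B(1.1)\le1+1.1+0.681+0.167+\sum_{r\ge4}0.35^r<3$.

\begin{lemma}\label{lem:comp}
Let $k\ge2$, $y=\hg^T\xi\in[-1,1]$ and $\delta\ge\delta_k(\xi,\xi)$. Suppose that $s':=(1+\binom k2\delta)s\le A2^{2-k}$. Then, for $1\le n\le k$,
\[
|K_n(\xi)-\kappa_n(s)y^n|\le \tfrac12B(A)\,s\delta\,n(n-1).
\]
If also $h\perp\hg$ and $\delta_k(\xi,h)\le\delta$, then $|h^T\nabla K_n(\xi)|\le B(A)\,s\delta\,n(n-1)$.
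\end{lemma}

\begin{proof}
For power series in $z$, write $F\ll_kG$ if each coefficient of $F$ of degree at most $k$ is bounded in absolute value by the corresponding coefficient of $G$. This relation is preserved by sums and products.

Let $X=v^T\xi$, $Z=X-y=u^T\xi$ and $R=\max\{1,|X|\}$. Taylor's theorem gives $|X^n-y^n-ny^{n-1}Z|\le\binom n2Z^2R^{n-2}$. Since $\EE Z=0$, we get $|\EE X^n-y^n|\le\binom n2\delta$ for $n\le k$. That is,
\[
\psi(z):=\EE e^{zX}-e^{zy}\ll_k\tfrac\delta2z^2e^z .
\]
For $\sigma\in[0,1]$, put $\phi_\sigma=e^{zy}+\sigma\psi$. Then $s(\phi_\sigma-1)\ll_ks'(e^z-1)$, and the geometric series gives
\[
\frac1{1+s(\phi_\sigma-1)}\ll_k\frac1{1-s'(e^z-1)} .
\]
Let $D(z)=e^z/(1-s'(e^z-1))=\sum_{r\ge0}s'^re^z(e^z-1)^r$. The $n$th derivative of $e^z(e^z-1)^r$ at zero vanishes for $r>n$ and lies in $[0,(r+1)^n]$ otherwise. For $n\le k-2$ we have $s'\le A2^{-n}$. Since $(r+1)2^{-r}\le1$, it follows that
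\[
D^{(n)}(0)\le\sum_{r=0}^nA^r\big((r+1)2^{-r}\big)^n\le B(A).
\]
Thus $z^2D\ll_kB(A)z^2e^z$. The first claim now follows from
\[
\sum_{n\ge1}\big(K_n(\xi)-\kappa_ny^n\big)\frac{z^n}{n!}=\int_0^1\frac{s\psi}{1+s(\phi_\sigma-1)}\,d\sigma\ \ll_k\ \frac{s\delta}2z^2D .
\]

For the second claim, $v^Th=u^Th$ has mean zero. Differentiating \eqref{eq:K} in the direction $h$ therefore gives
\[
\sum_{n\ge1}h^T\nabla K_n(\xi)\frac{z^n}{n!}=\frac{sz\,\EE\big[(u^Th)(e^{zX}-e^{zy})\big]}{1+s(\phi_1-1)} .
\]
For $1\le i\le k-1$, the Cauchy--Schwarz inequality gives
\[
\big|\EE[(u^Th)(X^i-y^i)]\big|\le i\,\EE\big[|u^Th|\,|Z|\,R^{k-2}\big]\le i\delta .
\]
So the numerator is $\ll_ks\delta z^2e^z$, and the quotient is $\ll_ks\delta z^2D$.
\end{proof}

We now prove the theorem. Put $\eta=12(k-1)\varepsilon$, so that $k\eta\le1/3$. We have $s<2^{2-k}$ and $\binom k2\delta_k\le1/72$, so Lemma~\ref{lem:comp} applies with $A=1.1$ and $\delta=\delta_k$. By Lemma~\ref{lem:bern}, $\kappa_n>0$ and $3s\delta_k\le12\varepsilon\kappa_n$ for $n\le k$. Hence, for unit vectors $\xi$ and $h$ with $h\perp\hg$,
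\begin{equation}\label{eq:rel}
|K_n(\xi)-\kappa_ny^n|\le\tfrac12n\eta\kappa_n,\qquad |h^T\nabla K_n(\xi)|\le n\eta\kappa_n\qquad(n\le k).
\end{equation}
Fix $\rho>0$. Let $a_n=\kappa_n\rho^n/n!$, and let $\xi$ maximize $F(\xi)=T_k(\rho\xi)$ on the unit sphere.

\paragraph{Step 1: $|y|$ is close to one.} The inequality $F(\xi)\ge F(\hg)$ and \eqref{eq:rel} give $\sum_{n\le k}a_n(y^n-1+n\eta)\ge0$. So $|y|^n\ge1-n\eta$ for some $n\le k$. By Bernoulli's inequality,
\begin{equation}\label{eq:y}
|y|^k\ge(1-n\eta)^{k/n}\ge1-k\eta\ge\tfrac23 .
\end{equation}

\paragraph{Step 2: $y$ is positive.} If $y<0$, then $K_n(\xi)\le(-\frac23+\frac16)\kappa_n<0$ for every odd $n\le k$. This gives $F(-\xi)>F(\xi)$, a contradiction. So $y>0$, and $K_n(\xi)\ge\kappa_n/2$ for every $n\le k$.

\paragraph{Step 3: stationarity.} We have $\nabla F(\xi)=\Lambda\xi$ for a scalar $\Lambda$. By homogeneity,
\[
\Lambda=\xi^T\nabla F(\xi)=\sum_{n\le k}nK_n(\xi)\frac{\rho^n}{n!}\ge\frac12\sum_{n\le k}na_n .
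\]
Write $\xi=\hg\cos\theta+h\sin\theta$ with a unit vector $h\perp\hg$ and $0\le\theta<\pi/2$. By \eqref{eq:rel},
\[
\Lambda\sin\theta=h^T\nabla F(\xi)\le\eta\sum_{n\le k}na_n .
\]
Therefore $\sin\theta\le2\eta=24(k-1)\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:conf}}

Part (a) follows from Theorem~\ref{thm:main} and \eqref{eq:delta}, since $\theta_1=0$ and $s<s_k\le s_n$ for $2\le n\le k$.

For a fixed network, $n!\rho^{-n}T_n(\rho\xi)\to K_n(\xi)$ uniformly on the unit sphere as $\rho\to\infty$. This gives the following observation.
\begin{itemize}
\item[$(\ast)$] If a closed subset of the unit sphere contains no maximizer of $K_n$ on the sphere, then for large $\rho$ it contains the direction of no order-$n$ interpretation.
\end{itemize}

In part (b), $\kappa_n(s)<0$ by Lemma~\ref{lem:bern}, and $\delta_n\to0$ by \eqref{eq:delta}. Apply Lemma~\ref{lem:comp} at order $n$ with $A=2^n$. It shows that $K_n(\xi)-\kappa_ny^n\to0$ uniformly on the unit sphere. On $[-1,1]$, the function $\kappa_ny^n$ has the unique maximizer $y_0=-1$ if $n$ is odd, and $y_0=0$ if $n$ is even. For each $\beta>0$, observation $(\ast)$ therefore applies eventually to the set $\{|y-y_0|\ge\beta\}$. Hence $\liminf\theta_n\ge\arccos y_0\ge\pi/2$. \qed

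\subsection{Proof of Theorem~\ref{thm:order}}

All statements below hold sufficiently far along the sequence. Put $M_0=1+\sqrt2\,b_0$.

\paragraph{Step 1: the size of $\kcls$.} Since $\EE v^T\hg=1$, the last hypothesis gives $\EE\|v\|\ge1/(1-\alpha)\ge1+\alpha$. So the classes with $\|v_j\|\ge1+\alpha/2$ have total $q$-mass at least $\alpha/(2M_0)$. One of them has $q_j\ge\alpha/(2M_0c)$, which shows that $\kcls=O(\log c)$. Conversely, $\kcls\ge\alpha\log c/\log M_0$.

\paragraph{Step 2: few classes matter in any direction.} For a unit vector $\xi$, let $X_j=v_j^T\xi$ and define
\[
\omega_k(\xi)=\max_jq_j\max\{1,|X_j|\}^k,\qquad \omega_k=\max_jq_j\max\{1,\|v_j\|\}^k .
\]
Then $q_*\le\omega_k(\xi)\le\omega_k$, and $\omega_k=1$ at the real value $k=\kcls$.

Let $k=O(\log c)$. The vector $a=PV^T\xi$ has norm at most $b$, and $X_j=\hg^T\xi+a_j-\EE a$. Moreover $|\EE a|\le b\|q\|\le b\sqrt{q_*}\le1/k$. At most $b^2k^2$ indices have $|a_j|>1/k$, and all other indices have $|X_j|\le1+2/k$. We sum over the two groups separately and use Proposition~\ref{prop}. For $\|h\|\le1$ and $n\le k$, this gives
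\begin{align}
\delta_k(\xi,h)&\le e^2b^2q_*+2b^4k^2\omega_k(\xi)=O\big(k^2\omega_k(\xi)\big),\label{eq:loc}\\
\EE|X|^n&\le e^2+b^2k^2\omega_k(\xi).\label{eq:mom}
\end{align}
The maximum defining $\delta_k$ is attained at a unit vector $\xi$, so $\delta_k=O(k^2\omega_k)$.

\paragraph{Step 3: below the critical order.} Let $2\le k\le(1-\zeta)k_*$. Then $q_j\max\{1,\|v_j\|\}^k\le q_j^\zeta$ for every $j$, so $\omega_k\le c^{-\alpha\zeta}$. Also $s/s_k\le2^{k-1}s\le s^\zeta\to0$. Theorem~\ref{thm:main} applies and gives $\theta_k=O(k^3c^{-\alpha\zeta})$, uniformly in this range. This is the first statement.

\paragraph{Step 4: preparation for the lower bound.} It suffices to prove the second statement along a further subsequence of any given subsequence. We may therefore assume that $\kconf/\kcls$ has a limit in $[0,\infty]$. By $(\ast)$, it is enough to find $k=(1+o(1))k_*$ such that the maximizers of $K_k$ stay a constant angle away from $\pm\hg$.

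Let $N$ be the set of unit vectors within angle $\alpha/2$ of $\hg$ or $-\hg$. For $\xi\in N$ we have $|X_j|\le(1-\alpha/2)\|v_j\|$, and so $\omega_k(\xi)\le\max\{q_*,(1-\alpha/2)^k\omega_k\}$. Suppose that $k\to\infty$, $k=O(\log c)$ and $\omega_k\le e^{o(k)}$. Then there is a constant $\beta>0$ with
\begin{equation}\label{eq:N}
\omega_k(\xi)\le e^{-2\beta k}\qquad(\xi\in N).
\end{equation}

We will also expand the logarithm in \eqref{eq:K} in powers of $s$:
\begin{equation}\label{eq:exp}
\frac{K_k(\xi)}s=\sum_{r=1}^k\frac{(-s)^{r-1}}r\,\frac{d^k}{dz^k}\big(\EE e^{zX}-1\big)^r\Big|_{z=0}.
\end{equation}
The first term is $\EE X^k$. If $|\EE X^n|\le Q$ for $1\le n\le k$, then the $r$th term has absolute value at most $s^{r-1}Q^rr^{k-1}$. The same formula with $X=1$ gives $\kappa_k/s$.

\paragraph{Case 1: the limit is at most one.} Let $k$ be the even integer with $2\le2^{k-1}s<8$. Then $k=\kconf+O(1)=(1+o(1))k_*$, and $\omega_k\le M_0^{(k-\kcls)_+}=e^{o(k)}$. By \eqref{eq:loc} and \eqref{eq:N}, Lemma~\ref{lem:comp} applies on $N$ with $A=5$. It gives
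\[
|K_k(\xi)-\kappa_k(\hg^T\xi)^k|\le se^{-\beta k}\qquad(\xi\in N).
\]
By \eqref{eq:exp} with $X=1$,
\[
\frac{\kappa_k}s\le1-(2^{k-1}-1)s+\sum_{r=3}^k8^{r-1}(r2^{1-r})^{k-1}.
\]
Each term of the last sum tends to zero as $k\to\infty$ and is at most $(8r2^{1-r})^{r-1}$, which is summable. So the sum tends to zero, and $\kappa_k\le-s/2$.

Choose a constant $\varphi\in(0,\alpha/4]$ with $\cos\varphi>e^{-\beta}$. Let $\xi'$ be a unit vector at angle $2\varphi$ from $\hg$. For every unit $\xi$ within angle $\varphi$ of $\pm\hg$,
\[
K_k(\xi')-K_k(\xi)\ge\frac s2\big(\cos^k\varphi-\cos^k2\varphi\big)-2se^{-\beta k}>0 .
\]
So no such $\xi$ maximizes $K_k$.

\paragraph{Case 2: the limit exceeds one.} Let $k$ be the least even integer with $\omega_k\ge9$. Then $k>\kcls$ and $\omega_k\le9M_0^2$. The class $j$ that attains $\kcls$ has $\log\|v_j\|=\log(1/q_j)/\kcls$, which is bounded below by a positive constant by Step~1. Hence $k=\kcls+O(1)=(1+o(1))k_*$.

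By \eqref{eq:mom}, we may take $Q=O(k^2)$ in \eqref{eq:exp} on the whole sphere. In the present case $2^ks=2^{k-\kconf}$ is exponentially small in $k$. Using $r\le2^{r-1}$, we obtain, uniformly in $\xi$,
\[
\Big|\frac{K_k(\xi)}s-\EE X^k\Big|\le Q\sum_{r\ge2}(2^{k-1}sQ)^{r-1}\longrightarrow0 .
\]
On $N$, \eqref{eq:mom} and \eqref{eq:N} give $\EE X^k\le e^2+o(1)<8$. Now let $j$ attain $\omega_k$, and take $\xi=v_j/\|v_j\|$. Since $k$ is even, $\EE X^k\ge q_j\|v_j\|^k\ge9$. So $N$ contains no maximizer of $K_k$. \qed

\subsection{Proof of Theorem~\ref{thm:lone}}\label{app:lone}

We use the normalization \eqref{eq:norm}, with $t=\|E\|$. The optimality condition is
\begin{equation}\label{eq:kkt}
(1/p_1+\hg^T\Delta)\hg+E\Delta-\mu\Delta\ \in\ \lambda\,\partial\|\Delta\|_1 .
\end{equation}

\paragraph{Part (a).} Taking the inner product with $\Delta$ gives
\[
\hg^T\Delta/p_1=\lambda\|\Delta\|_1+\Delta^T(\mu I-\hg\hg^T-E)\Delta>0 .
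\]
Thus $0\le\lambda_1'\le\lambda_1$. Put $\nu=\mu-t/2$ and $G=(1/p_1+\hg^T\Delta)\hg$. Then $\nu>t/2$, and \eqref{eq:kkt} is equivalent to
\[
\nu\Delta=\soft_\lambda\big(G+(E-\tfrac t2I)\Delta\big).
\]
Soft thresholding is $1$-Lipschitz, so
\[
\|\nu\Delta-\soft_\lambda(G)\|\le\tfrac t2\|\Delta\|<\|\nu\Delta\| .
\]
Hence $\soft_\lambda(G)$ is nonzero, and its angle with $\Delta$ is at most $\arcsin\frac{t}{2\mu-t}\le\Phi(t)$. Finally, $\soft_\lambda(G)$ is a positive multiple of $\soft_{\lambda_1'}(g)$.

\paragraph{Part (b).} The upper bound follows from (a) and $t\le\tau$. For the lower bound, fix $\mu>\max\{1,\tau\}$, and put $\nu=\mu-\tau/2$ and $\varphi=\arcsin(\tau/(2\nu))\in(0,\pi/2)$.

Choose a set $S$ of coordinates with $|S|^{-1/2}<\cos\varphi$, and let $f$ be its normalized indicator vector. Moving from $f$ toward a coordinate vector, we find a unit vector $\xi$ at angle $\varphi$ from $f$ that is positive on $S$ and zero elsewhere. The vector $\xi'=(f\cos\varphi-\xi)/\sin\varphi$ is a unit vector different from $\xi$. Let $h=(\xi-\xi')/\|\xi-\xi'\|$. The reflection $I-2hh^T$ maps $\xi$ to $\xi'$, and so
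\[
(\mu I-\tau hh^T)\xi=\nu\xi+\tfrac\tau2\xi'=(\nu\cos\varphi)f .
\]

Let $f'$ be the normalized indicator of the set $S'$ of remaining coordinates, and put $\hg=\beta f+\sqrt{1-\beta^2}f'$. Since $|\hg^Th|\le\beta$, we can fix $\beta>0$ so small that $\|\hg\hg^T+\tau hh^T\|<\mu$, whatever the size of $S'$. Use the network \eqref{eq:real}, for which $E=\tau hh^T$. At $\Delta=\rho\xi$, the left side of \eqref{eq:kkt} is
\[
(1/p_1+\rho\beta\cos\varphi)\hg-(\rho\nu\cos\varphi)f .
\]
For small $\rho>0$, its entries on $S$ have a common positive value that does not depend on $|S'|$. Take this value as $\lambda$. For large $|S'|$, the entries on $S'$ lie in $[0,\lambda]$. Then \eqref{eq:kkt} holds, and $\rho\xi$ is the CASO interpretation.

Every CAFO interpretation lies in the span of $f$ and $f'$, and $\xi$ makes an angle $\varphi$ with this span. As $\mu$ decreases to $\max\{1,\tau\}$, the angle $\varphi$ tends to $\Phi(\tau)$. \qed

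\paragraph{The penalty must be changed.} Take $c=2$, so that $E=0$. Let $\hg=(2,1,\dots,1)^T/\sqrt{d+3}$ and $\lambda=\hg_2/p_1$. CAFO is then supported on the first coordinate. By \eqref{eq:kkt}, CASO with the same penalty satisfies $\mu\Delta=\soft_\lambda(\hg/p_1)+(\hg^T\Delta)\hg$. Hence $\hg^T\Delta=\hg^T\soft_\lambda(\hg/p_1)/(\mu-1)$, which tends to infinity as $\mu\downarrow1$. So the direction of CASO tends to $\hg$. The angle between the two interpretations tends to $\arccos(2/\sqrt{d+3})$, which is close to $\pi/2$ for large $d$.

\subsection{Proof of Theorem~\ref{thm:group}}

Put $\eta=12(k-1)\varepsilon$ and $\Delta=\rho\xi$. Every point of $\cD$ has inner product with $\hg$ in $[-1,1]$. So Lemmas~\ref{lem:bern} and \ref{lem:comp}, with $\delta=\delta_k(\cD)$, give the first inequality of \eqref{eq:rel} on $\cD$. Steps 1 and 2 of Appendix~\ref{app:main} use only this inequality, the symmetry of the feasible set, and a feasible point whose inner product with $\hg$ is one. They therefore show that $y=\hg^T\xi$ is positive and satisfies \eqref{eq:y}. Since $\log(1-z)\ge-\frac32z$ on $[0,\frac13]$,
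\[
y\ge(1-k\eta)^{1/k}\ge1-\tfrac32\eta=1-18(k-1)\varepsilon .
\]
This is the first claim.

For the second claim, suppose that $\xi$ has support $S'\ne S$. Since $|S'|\le m$, the set $S'$ misses an element of $S$. Hence $\|g_{S'}\|^2\le\|g_S\|^2-g_m^2+g_{m+1}^2$. By the Cauchy--Schwarz inequality,
\[
y^2\le\frac{\|g_{S'}\|^2}{\|g_S\|^2}<1-3\eta\le\big(1-\tfrac32\eta\big)^2,
\]
which contradicts the first claim. \qed

\end{document}
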